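# Toscani–Fourier Distance in High Dimension: Optimal Constants, Sphere Packing, and an Exact Reverse Modulus

Claude

*Autonomous unpublished manuscript*

**Abstract.** On measures with bounded support, the Toscani–Fourier distance $\mathrm T_{s,p}$ controls the Wasserstein distance $W_1$ through a Hölder inequality. We ask how small the constant can be in high dimension. For every $1\le p<\infty$, with the best exponent and with directions averaged over the sphere, the optimal constant tends to $2$. At small distances it drops to at most $\sqrt{2e/\pi}=1.3154\ldots$. We prove this with a coupling built from Gaussian quantum states. Examples limit any further improvement. For $p\ge2$ the small-distance constant is at least $(2-o(1))\Delta_d^{1/d}\ge1-o(1)$, where $\Delta_d$ is the sphere-packing density, so our inequality implies the optimal Cohn–Elkies exponent. For $p<2$, lattices give a lower bound of at least $1/2-o(1)$. When $p\ge2$ and one measure is uniform, we determine the whole reverse modulus up to a factor $1+o(1)$.

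## 1 Introduction

A discrepancy between characteristic functions is useful as a substitute for optimal transport only if a small discrepancy forces a small transport cost. In high dimension the constant in such a statement matters greatly. The Hölder exponent is of order $1/d$, so halving the constant relaxes the required Fourier accuracy by a factor exponential in $d$.

Mohammadi (2026) studies the distances

$$
\mathrm T_{s,p}(\mu,\nu)=\Big(\int_{\mathbb R^d}\frac{|\widehat\mu(u)-\widehat\nu(u)|^p}{|u|^{ps}}\,du\Big)^{1/p},\qquad s=H+\frac dp,\quad 0<H<1,
$$

where $\widehat\mu(u)=\int e^{iu\cdot x}d\mu(x)$. For measures in a ball of radius $K$, with $p\le2$ and $s\ge1$, that paper proves

$$
W_1(\mu,\nu)\le C(d,p,s)\,K^{d/(ps)}\,\mathrm T_{s,p}(\mu,\nu)^{1/s}. \tag{1}
$$

For $p>2$ it obtains the exponent $1/(H+d)$. It leaves open how the constants depend on $d$.

Most other comparisons concern the kernel case, which corresponds to $p=2$. Modeste and Dombry (2024) give explicit constants with the smaller exponent $1/(d+1+H)$, and Vayer and Gribonval (2023) treat regular model classes. Bottou et al. (2017) use empirical measures to show that the energy distance can be far smaller than $W_1$. Colasanto et al. (2026) give a sharp comparison in the opposite direction. To our knowledge, the optimal reverse constant was not known asymptotically even for $p=2$.

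The question turns out to involve sphere packing. Let $\Delta_d$ be the optimal packing density in $\mathbb R^d$. The linear program of Cohn and Elkies (2003) has exponential rate $\sqrt{e/(2\pi)}$, as conjectured by Afkhami-Jeddi et al. (2020) and proved by OpenAI (2026). This improves the bound of Kabatiansky and Levenshtein (1978). Salmon (2026) treats the corresponding programs for codes, and Zubrilina (2026) obtains a further exponential improvement for $\Delta_d$.

Our main tool is the pretty good measurement (Belavkin, 1975; Hausladen and Wootters, 1994). Alrabiah and Guruswami (2026) use it as a quantum form of posterior sampling to bound binary codes, and they observe that mixed states improve on pure ones. We borrow both ideas. Its mean square error was computed for Gaussian priors by Mishra et al. (2023) and compared with the optimal error by Mishra et al. (2025). We need a bound for every prior, and we need to turn it into a transport inequality for arbitrary pairs of measures.

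### 1.1 Contributions and Scope

Fix $p$ and $H$, let $d\to\infty$, and consider measures on the unit ball. Set

$$
\overline{\mathrm T}=|\mathbb S^{d-1}|^{-1/p}\,\mathrm T_{s,p},\qquad \beta=H+\frac d{\min\{p,2\}},\qquad D=\overline{\mathrm T}^{\,1/\beta}.
$$

*(i) The optimal constant.* The best constant in $W_1\le C\,D$ tends to $2$ (Theorem 10). In particular, the best constant in (1) is $(1+o(1))\sqrt{2d/(\pi e)}$.

*(ii) Small distances and sphere packing.* Let $C_d^0$ be the best constant in the limit $D\to0$. For $p\ge2$, Theorems 9 and 11 give

$$
1-o(1)\ \le\ (2-o(1))\,\Delta_d^{1/d}\ \le\ C_d^0\ \le\ \sqrt{2e/\pi}+o(1). \tag{2}
$$

The upper bound holds for every $p$. For $p<2$ the lower bound becomes $(p/2)^{p/2}(1-p/2)^{1-p/2}-o(1)$.

*(iii) An exact modulus.* Let $p\ge2$ and let one measure be uniform. The largest $W_1$ compatible with $D\le a$ is $(1+o(1))\big(2-2\sqrt{1-a^2}\big)^{1/2}$, uniformly in $0<a\le1$ (Theorem 13).

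We do not determine the limit of $C_d^0$. For $p\ge2$, proving that it equals $1$ would prove $\Delta_d=2^{-d+o(d)}$. The packing bound contained in (2) is known. What is new is the transport inequality that implies it.

**Organization.** Section 2 gives definitions and Fourier estimates. Section 3 constructs the coupling. Section 4 states the comparison theorems and examples. All proofs are in Appendix A.

## 2 Definitions and Basic Estimates

Throughout, $1\le p<\infty$ and $0<H<1$ are fixed, $d\ge4$, and $B$ is the closed unit ball, with volume $|B|$. We write $v_d=|\mathbb S^{d-1}|=d|B|$. The letter $A\ge1$ denotes a constant independent of $d$ and of the measures, which may change between occurrences. We write $\operatorname{poly}(d)$ for a factor of the form $Ad^A$.

**Definition 1 (Reverse modulus and optimal constants).** For $a>0$ let

$$
\omega_d(a)=\sup\{W_1(\mu,\nu):\mu,\nu\in\mathcal P(B),\ D(\mu,\nu)\le a\},
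$$

and set

$$
C_d=\sup_{a>0}\frac{\omega_d(a)}a,\qquad C_d^0=\limsup_{a\downarrow0}\frac{\omega_d(a)}a.
$$

**Remark 2 (Normalization).** Integrating $|\widehat\mu-\widehat\nu|\le\min\{2,|u|W_1\}$, as in Mohammadi (2026), gives the dimension-free bound

$$
\overline{\mathrm T}(\mu,\nu)\le A\,W_1(\mu,\nu)^H. \tag{3}
$$

For $p\le2$ we have $\beta=s$. By dilation, the best constant in (1) is then $C_d\,v_d^{-1/(ps)}$, and Stirling's formula gives $v_d^{-1/(ps)}\sim\sqrt{d/(2\pi e)}$.

In the next two lemmas $\mu,\nu\in\mathcal P(B)$, $\sigma=\mu-\nu$, and $D=D(\mu,\nu)$. We also put

$$
\gamma=\tfrac12\min\{p,2\}\,\beta=\tfrac12\big(d+H\min\{p,2\}\big)>\tfrac d2 .
$$

**Lemma 3 (Radial kernels).** Let $\kappa\ge0$ be radial, with $M=\int(1+|u|^4)\kappa(u)\,du<\infty$. Suppose $\widehat\kappa$ vanishes outside $2B$. Then for every $\ell>0$,

$$
\ell^{-d}\iint\widehat\kappa\Big(\frac{x-y}\ell\Big)\,d\sigma(x)\,d\sigma(y)\le4M\,(D/\ell)^{2\gamma}.
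$$

Let $\phi$ be the probability density proportional to $(1-|x|^2)_+^3$, and let $\Phi(x)=(1,x)\phi(x)\in\mathbb R^{1+d}$. A subscript denotes dilation, as in $\phi_\ell=\ell^{-d}\phi(\cdot/\ell)$.

**Lemma 4 (Smoothing).**

(i) For $\ell,R>0$, we have $\|\sigma*\Phi_\ell\|_{L^1(RB)}\le\operatorname{poly}(d)\,R^{d/2}(D/\ell)^\gamma$.

(ii) For $0<\ell\le1$, we have $W_1(\mu*\phi_\ell,\nu*\phi_\ell)\le\operatorname{poly}(d)\,\ell\,(1+\ell)^{d/2}(D/\ell)^\gamma$.

(iii) Fix $0<a<a'<1$ and put $\ell=a'/\sqrt{1-a'^2}$. Then $\|\sigma*\phi_\ell\|_{L^1}\to0$ as $d\to\infty$, uniformly over pairs with $D\le a$.

Smoothing each measure moves it by at most $\ell$, which leads to the constant $2$. A smaller constant requires a better coupling.

## 3 A Coupling from Gaussian Quantum States

A classical way to move a random point slightly, while preserving its law, is to observe it in Gaussian noise and resample from the posterior. We replace the noisy observation by an operator. A *state* is a positive operator of trace one. The expectation of an operator $L$ in a state $\rho$ is $\operatorname{tr}(\rho L)$.

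On $L^2(\mathbb R)$, let $Q$ be multiplication by $t$ and let $P=-i\,d/dt$, so that $[Q,P]=i$. The number operator $\mathsf N=(Q^2+P^2-1)/2$ has the Hermite functions as eigenvectors, with eigenvalues $0,1,2,\dots$. For $\theta>1/2$ define the state

$$
\tau_\theta=\frac1{\theta+1/2}\Big(\frac{\theta-1/2}{\theta+1/2}\Big)^{\mathsf N}.
$$

In this state $Q$ and $P$ have mean zero and second moment $\theta$, and all polynomial moments are finite. The expectation of $-\log\tau_\theta$ is

$$
\operatorname{Ent}(\theta)=(\theta+\tfrac12)\log(\theta+\tfrac12)-(\theta-\tfrac12)\log(\theta-\tfrac12)=1+\frac12\int_{-1/2}^{1/2}\log(\theta^2-c^2)\,dc. \tag{4}
$$

Fix $N\ge1$, numbers $\theta_j>1/2$ and $b_j>0$ for $j\le N$, and $\delta>0$. None of these depends on $d$, and constants may depend on them. On $L^2(\mathbb R^{d\times N})$, with coordinate operators $Q_{kj},P_{kj}$, define

$$
\rho_0=\bigotimes_{k\le d,\ j\le N}\tau_{\theta_j},\qquad U_x=\exp\Big(-i\sqrt d\sum_{k,j}x_kb_jP_{kj}\Big),\qquad\rho_x=U_x\rho_0U_x^*.
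$$

The unitary $U_x$ is a translation, with $U_x^*Q_{kj}U_x=Q_{kj}+\sqrt d\,b_jx_k$. Write $\langle L\rangle_x=\operatorname{tr}(\rho_xL)$.

Let $d\alpha=dc/(\pi\sqrt{1/4-c^2})$ be the arcsine law on $(-\frac12,\frac12)$, and set

$$
J(c)=\sum_{j=1}^N\frac{\theta_jb_j^2}{\theta_j^2-c^2},\qquad V=2\int\frac{d\alpha}{1+J},\qquad\chi=\frac12\int_{-1/2}^{1/2}\log(1+J)\,dc.
$$

Here $V$ will bound the squared displacement, and $\chi$ measures the information that $\rho_x$ carries about each coordinate of $x$.

Let $\lambda=\sum_x\lambda_x\delta_x\in\mathcal P(B)$ have finite support, and put $\rho=\sum_x\lambda_x\rho_x$. The operator $\rho$ is injective and $0\le\lambda_y\rho_y\le\rho$. Hence there are unique bounded operators $M_y\ge0$ with $\rho^{1/2}M_y\rho^{1/2}=\lambda_y\rho_y$, and they satisfy $\sum_yM_y=I$. They form the pretty good measurement. Define a random pair by

$$
\mathbb P(X=x,\ X'=y)=\lambda_x\operatorname{tr}(\rho_xM_y). \tag{5}
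$$

**Lemma 5 (Mean displacement).** The pair $(X,X')$ is exchangeable with marginals $\lambda$, and $\mathbb E f(X)f(X')\ge0$ for every real $f$. Moreover,

$$
\mathbb E|X-X'|^2\le V.
$$

**Lemma 6 (Compression).** There are a finite-rank orthogonal projection $\Pi$ and a finite-rank operator $\tilde\rho_0\ge0$ with the following properties, where $\tilde\rho_x=U_x\tilde\rho_0U_x^*$.

(i) In trace norm, $\eta_d:=\sup_{x\in B}\|\rho_x-\Pi\tilde\rho_x\Pi\|_1\to0$ as $d\to\infty$.

(ii) There is a rotation-invariant positive measure $\Lambda$ on $\mathbb R^d$ such that

$$
\operatorname{rank}(\Pi)\operatorname{tr}(\tilde\rho_x\tilde\rho_y)=\widehat\Lambda(x-y),\qquad\int(1+|u|^4)\,d\Lambda\le\operatorname{poly}(d)\,e^{d(\chi+2\delta)}.
$$

We apply the coupling to the total variation measure of a signed measure. If the energy below is small, resampling nearly forgets the sign of a point. This transports the positive part to the negative part.

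**Proposition 7 (Local transport inequality).** Let $\sigma$ be any finite signed measure on $B$, with total variation $\|\sigma\|$, and set

$$
\mathcal N(\sigma)^2=\iint\widehat\Lambda(x-y)\,(1+x\cdot y)\,d\sigma(x)\,d\sigma(y).
$$

For every $1$-Lipschitz $f$ with $f(0)=0$,

$$
\int f\,d\sigma\le\Big(\frac{\sqrt V}2+A\eta_d\Big)\|\sigma\|+A\,\mathcal N(\sigma).
$$

The comparison constant produced by this construction is $\sqrt V e^\chi$, and it can be optimized exactly.

**Lemma 8 (Choice of parameters).** The infimum of $Ve^{2\chi}$ over all $N$, $(\theta_j)$ and $(b_j)$ equals $2e/\pi$.

## 4 Comparison with Wasserstein in High Dimension

### 4.1 Upper Bounds and the Optimal Constant

**Theorem 9 (Reverse control at small distances).** For every $1\le p<\infty$ and every positive sequence $a_d\to0$,

$$
\limsup_{d\to\infty}\frac{\omega_d(a_d)}{a_d}\le\sqrt{\frac{2e}\pi}.
$$

In particular, $\limsup_d C_d^0\le\sqrt{2e/\pi}$.

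The sequence $a_d$ may tend to zero at any speed. In the normalization of (1), the constant in Theorem 9 is $(1+o(1))\sqrt d/\pi$.

**Theorem 10 (Optimal constant).** For every $1\le p<\infty$, $\lim_{d\to\infty}C_d=2$.

### 4.2 Lower Bounds from Packings and Lattices

**Theorem 11 (Obstructions at small distances).**

(i) If $p\ge2$, then $\omega_d(a)\ge(2-o(1))\,\Delta_d^{1/d}\,a$, uniformly in $0<a\le1/2$.

(ii) If $1\le p<2$, then

$$
\liminf_{d\to\infty}C_d^0\ge c_p:=(p/2)^{p/2}(1-p/2)^{1-p/2}\ge\tfrac12 .
$$

Together with $\Delta_d\ge2^{-d}$ and Theorem 9, part (i) gives (2). Both parts also show that the exponent $1/\beta$ cannot be increased in any sufficiently large dimension.

**Remark 12 (What a smaller constant would imply).** For $p\ge2$, any bound $\limsup C_d^0\le C$ gives $\limsup\Delta_d^{1/d}\le C/2$. The constant $2$ corresponds to the trivial bound $\Delta_d\le1$. The Kabatiansky–Levenshtein exponent corresponds to $C\approx1.320$. Theorem 9 gives exactly the Cohn–Elkies rate $\sqrt{e/(2\pi)}$, so any smaller constant would beat that linear program exponentially.

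### 4.3 The Exact Modulus at the Uniform Measure

Let $m_d$ be the uniform probability measure on $B$. When it is one of the two measures, packings play no role.

**Theorem 13 (Exact reverse modulus).** Let $p\ge2$ and $\Omega(a)=\big(2-2\sqrt{1-a^2}\big)^{1/2}$. Uniformly in $0<a\le1$,

$$
\sup\{W_1(\mu,m_d):\mu\in\mathcal P(B),\ D(\mu,m_d)\le a\}=(1+o(1))\,\Omega(a).
$$

Since $\Omega(a)\sim a$ as $a\downarrow0$, the small-distance constant at $m_d$ tends to $1$.

**Remark 14 (Required Fourier accuracy).** For $p\ge2$, the sampling error of $\overline{\mathrm T}$ from $n$ observations is $O(n^{-1/2})$ uniformly in $d$, by (3) and (A.5). Fix $0<\varepsilon<\sqrt2$. By Theorem 13, the smallest $n$ for which $\overline{\mathrm T}(\mu,m_d)\le n^{-1/2}$ always implies $W_1(\mu,m_d)\le\varepsilon$ is

$$
n=\big(\varepsilon\sqrt{1-\varepsilon^2/4}\,\big)^{-d+o(d)}.
$$

## 5 Further Directions

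By Zubrilina (2026), $\limsup2\Delta_d^{1/d}<\sqrt{2e/\pi}$. Hence, for $p\ge2$, either Theorem 9 can be improved or some pairs of measures are exponentially harder to distinguish than the packing examples. We do not know which. For $p<2$, the analogue of Theorem 13 is also undetermined.

## 6 Conclusion

The optimal constant in the bounded-support comparison of $W_1$ with the normalized Toscani–Fourier distance tends to $2$. At small distances and for $p\ge2$, it lies asymptotically between $1$ and $\sqrt{2e/\pi}$ and is bounded below by the sphere-packing problem. Against the uniform measure, the full modulus has an explicit limit.

## Appendix A Proofs

### A.1 Proof of Lemma 3

Since $\widehat\kappa$ is supported in $2B$, we may take $\kappa$ continuous, and $r\mapsto\kappa(re_1)$ is an even entire function of exponential type at most $2$. Put $w(r)=v_dr^{d-1}\kappa(re_1)$.

For $j=1,3$, the function $r^jw(r)$ is entire of type at most $2$ and has $L^1(\mathbb R)$ norm at most $2M$. By the Paley–Wiener theorem its Fourier transform is supported in $[-2,2]$. Fourier inversion therefore bounds it by $4M/\pi$. Hence

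$$
r^jw(r)\le2M\qquad(r>0,\ 1\le j\le3). \tag{A.1}
$$

Let $S_q(r)$ be the $L^q$ norm of $\vartheta\mapsto\widehat\sigma(r\vartheta/\ell)$ under the uniform probability measure on the sphere. The double integral in the lemma equals $\int_0^\infty S_2^2\,w\,dr$, and

$$
\int_0^\infty S_p(r)^p\,r^{-1-pH}\,dr=(\ell^{-H}\overline{\mathrm T})^p.
$$

If $p\le2$, then $S_2^2\le2S_p^p$ because $|\widehat\sigma|\le2$. By (A.1), the double integral is at most $4M(\ell^{-H}\overline{\mathrm T})^p$.

If $p>2$, use $S_2\le S_p$ and apply Hölder's inequality for $dr/r$ to the product $(S_pr^{-H})^2\cdot r^{1+2H}w$. The second factor has supremum at most $2M$ and $L^1(dr/r)$ norm at most $M$. The double integral is thus at most $2M(\ell^{-H}\overline{\mathrm T})^2$.

In both cases $(\ell^{-H}\overline{\mathrm T})^{\min\{p,2\}}=\ell^d(D/\ell)^{2\gamma}$. ∎

### A.2 Proof of Lemma 4

*(i)* The normalizing constant of $\phi$ is $\binom{d/2+3}3/|B|$. Thus $\Phi$ is $C^2$, and its derivatives of order at most two are bounded by $\operatorname{poly}(d)/|B|$. The function

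$$
\kappa_0=(2\pi)^{-d}|\widehat\Phi|^2=(2\pi)^{-d}\big(|\widehat\phi|^2+|\nabla\widehat\phi|^2\big)
$$

is radial. By Plancherel's theorem,

$$
\int(1+|u|^4)\kappa_0\,du\le\frac{\operatorname{poly}(d)}{|B|},\qquad\int\Phi_\ell(x-z)\cdot\Phi_\ell(y-z)\,dz=\ell^{-d}\,\widehat\kappa_0\Big(\frac{x-y}\ell\Big). \tag{A.2}
$$

In particular $\widehat\kappa_0$ is supported in $2B$. Lemma 3 gives $\|\sigma*\Phi_\ell\|_2^2\le\operatorname{poly}(d)|B|^{-1}(D/\ell)^{2\gamma}$. Now apply Cauchy–Schwarz on $RB$.

*(ii)* Let $f$ be $1$-Lipschitz with $f(0)=0$. Put

$$
I(t)=\iint f(x+ty)\phi(y)\,dy\,d\sigma(x),\qquad E(t)=(1+t)^{d/2}(D/t)^\gamma.
$$

The function $\sigma*\Phi_t$ is supported in $(1+t)B$, so (i) gives $|I(1)|\le\operatorname{poly}(d)E(1)$. Differentiating under the integral gives $I'(t)=\int\nabla f\cdot(\sigma*\Psi_t)$, where $\Psi(y)=y\phi(y)$. Hence $|I'(t)|\le\operatorname{poly}(d)E(t)$.

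Since $d\ge4$, the function $E(t)(1+1/t)^{-2}$ is nonincreasing. Thus $E(t)\le4(\ell/t)^2E(\ell)$ for $\ell\le t\le1$. Integration yields $|I(\ell)|\le\operatorname{poly}(d)\,\ell E(\ell)$, and Kantorovich duality gives (ii).

*(iii)* Since $a\sqrt{1+\ell^2}<\ell$, we can fix $R>\sqrt{1+\ell^2}$ with $Ra<\ell$. Let $X$ take values in $B$ and let $Y\sim\phi$ be independent. Then $\mathbb E(X\cdot Y)^2\le1/d$, so $\mathbb P(|X+\ell Y|>R)=O(1/d)$. With (i), this gives

$$
\|\sigma*\phi_\ell\|_{L^1}\le O(1/d)+\operatorname{poly}(d)(Ra/\ell)^{d/2}\to0. \qquad∎
$$

### A.3 Proof of Lemma 5

**Step 1. Symmetry and positivity.** Work in an orthonormal eigenbasis of $\rho$, with eigenvalues $r_m>0$. For real $f$ put $\rho[f]=\sum_x\lambda_xf(x)\rho_x$. By (5),

$$
\mathbb E f(X)g(X')=\sum_{m,n}\frac{\rho[f]_{mn}\,\rho[g]_{nm}}{\sqrt{r_mr_n}}.
$$

For $f=g$ every term is nonnegative. In general the series converges absolutely by Cauchy–Schwarz, so it is symmetric in $f$ and $g$. Also $X\sim\lambda$, because $\sum_yM_y=I$.

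**Step 2. A quadratic minimization.** Fix $k\le d$ and $|c|<1/2$. For a bounded operator $L$ define

$$
\mathcal E(L)=\sum_x\lambda_x\Big\langle(\tfrac12+c)(L-x_k)^*(L-x_k)+(\tfrac12-c)(L-x_k)(L-x_k)^*\Big\rangle_x.
$$

For self-adjoint $L$ this is the estimation error of Personick (1971). Put $w_{mn}(c)=(\frac12+c)r_n+(\frac12-c)r_m$. Expanding and completing squares gives

$$
\begin{aligned}
\mathcal E(L)&=\mathbb EX_k^2-2\operatorname{Re}\operatorname{tr}(\rho[x_k]L)+\sum_{m,n}w_{mn}(c)|L_{mn}|^2\\
&\ge\mathbb EX_k^2-\sum_{m,n}\frac{|\rho[x_k]_{mn}|^2}{w_{mn}(c)}.
\end{aligned} \tag{A.3}
$$

The lower bound extends to any linear combination $L$ of the $Q_{kj}$ and $P_{kj}$. To see this, let $\mathsf N_{\rm tot}$ be the sum of all the number operators, and let $L_R$ be the compression of $L$ to $\{\mathsf N_{\rm tot}\le R\}$. The operator $L(1+\mathsf N_{\rm tot})^{-1/2}$ is bounded and $\langle\mathsf N_{\rm tot}\rangle_x<\infty$. Hence $L_R\rho_x^{1/2}\to L\rho_x^{1/2}$ in Hilbert–Schmidt norm. The same holds for the adjoints, so $\mathcal E(L_R)\to\mathcal E(L)$.

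**Step 3. A linear choice.** With $J=J(c)$, take

$$
L=\frac1{\sqrt d\,(1+J)}\sum_j\frac{b_j(\theta_jQ_{kj}+icP_{kj})}{\theta_j^2-c^2}.
$$

Then $\langle L\rangle_x-x_k=-x_k/(1+J)$. For $Z=\theta Q+icP$, the expectations of $Z^*Z$ and $ZZ^*$ in $\tau_\theta$ are $\theta^3+c^2\theta-c\theta$ and $\theta^3+c^2\theta+c\theta$. Their average with weights $\frac12+c$ and $\frac12-c$ is $\theta(\theta^2-c^2)$. Centered terms on different tensor factors are uncorrelated, so

$$
\mathcal E(L)=\frac{\mathbb EX_k^2+J/d}{(1+J)^2}.
$$

Sum (A.3) over $k$ and use $\mathbb E|X|^2\le1$. This gives

$$
\mathbb E|X|^2-\sum_{k,m,n}\frac{|\rho[x_k]_{mn}|^2}{w_{mn}(c)}\le\frac1{1+J(c)}.
$$

The substitution $c=\frac12\cos t$ shows that $\int w_{mn}^{-1}\,d\alpha=(r_mr_n)^{-1/2}$. Integrating against $\alpha$ and using Step 1, we obtain $\mathbb E|X|^2-\mathbb E\,X\cdot X'\le V/2$. The left side is $\frac12\mathbb E|X-X'|^2$. ∎

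### A.4 Proof of Lemma 6

We use typical subspaces, as in the quantum covering arguments of Ahlswede and Winter (2002).

**Step 1. Truncating $\rho_0$.** Put $S=\sum_j\operatorname{Ent}(\theta_j)$ and $K_0=-\log\rho_0$. In the state $\rho_0$, the operator $K_0$ has mean $dS$ and variance $O(d)$. Define

$$
\tilde\rho_0=\rho_0\,\mathbf 1\{|K_0-dS|\le\delta d\}.
$$

Chebyshev's inequality gives $\|\rho_0-\tilde\rho_0\|_1=O(1/d)$. The eigenvalues of $\tilde\rho_0$ are at most $e^{-d(S-\delta)}$, so $\operatorname{tr}\tilde\rho_0^2\le e^{-d(S-\delta)}$. Its range lies in $\{\mathsf N_{\rm tot}\le Ad\}$.

**Step 2. A reference state.** Let $\Theta=\operatorname{diag}(\theta_j)$ and write

$$
\Theta^{1/2}(\Theta+bb^{\mathsf T})\Theta^{1/2}=O\,\Theta'^2\,O^{\mathsf T},
$$

with $O$ orthogonal and $\Theta'=\operatorname{diag}(\theta_j')$ positive. The left side dominates $\Theta^2$, so $\theta_j'>1/2$. The matrix $\mathsf R=\Theta'^{-1/2}O^{\mathsf T}\Theta^{1/2}$ satisfies

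$$
\mathsf R(\Theta+bb^{\mathsf T})\mathsf R^{\mathsf T}=\mathsf R^{-\mathsf T}\Theta\,\mathsf R^{-1}=\Theta'.
$$

Write $Q_k=(Q_{kj})_j$ and $P_k=(P_{kj})_j$. Then $Q_k'=\mathsf RQ_k$ and $P_k'=\mathsf R^{-\mathsf T}P_k$ are the corresponding operators after a linear change of coordinates. Let $\rho'=\bigotimes_{k,j}\tau_{\theta_j'}$ in these coordinates, and put $S'=\sum_j\operatorname{Ent}(\theta_j')$.

The determinant formula for a rank-one perturbation gives

$$
\prod_j\frac{\theta_j'^2-c^2}{\theta_j^2-c^2}=1+J(c).
$$

By (4), it follows that $S'-S=\chi$.

**Step 3. The projection.** We have $K':=-\log\rho'=\sum_kK_k'$, where $K_k'$ is a fixed affine combination of the operators $Q_{kj}'^2+P_{kj}'^2$ with positive coefficients. Put $y_k=\sqrt d\,x_k$. Then

$$
U_x^*K_k'U_x=K_k'+y_kZ_k+\zeta y_k^2,
$$

where $Z_k$ is linear in $Q_k$ and $\zeta\ge0$ is a constant. In the state $\rho_x$, the operator $K_k'$ therefore has mean $\zeta_0+\zeta y_k^2$, for a constant $\zeta_0$, and variance $O(1+y_k^2)$.

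When $y_k^2=1$, the second-moment matrices of $Q_k$ and $P_k$ are $\Theta+bb^{\mathsf T}$ and $\Theta$. Those of $Q_k'$ and $P_k'$ then both equal $\Theta'$. Hence $\zeta_0+\zeta=S'$.

For $x\in B$ we have $\sum_ky_k^2\le d$, and $\rho_x$ is a product over $k$. Thus $K'$ has mean at most $dS'$ and variance $O(d)$. Set

$$
\Pi=\mathbf 1\{K'\le d(S'+\delta)\}.
$$

Then $\langle I-\Pi\rangle_x=O(1/d)$ uniformly on $B$. Since $\operatorname{tr}\rho'=1$, we also have $\operatorname{rank}\Pi\le e^{d(S'+\delta)}$. Cauchy–Schwarz for the trace norm gives $\|\rho_x-\Pi\rho_x\Pi\|_1\le2\langle I-\Pi\rangle_x^{1/2}$. With Step 1, this proves (i).

**Step 4. The spectral measure.** Conjugation by $U_x$ is a continuous unitary representation of $\mathbb R^d$ on the Hilbert–Schmidt operators. Bochner's theorem therefore provides $\Lambda$. Its mass is

$$
\operatorname{rank}(\Pi)\operatorname{tr}\tilde\rho_0^2\le e^{d(\chi+2\delta)}.
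$$

The group $O(d)$ acts on $\mathbb R^{d\times N}$ by left multiplication. This action commutes with each $\sum_k(Q_{kj}^2+P_{kj}^2)$, hence with $\tilde\rho_0$, and it rotates the parameter of $U_x$. Thus $\Lambda$ is rotation-invariant.

Finally, let $G_k=\sqrt d\sum_jb_jP_{kj}$. Differentiating $\tilde\rho_x$ twice in $x_k$ gives

$$
\int u_k^4\,d\Lambda=\operatorname{rank}(\Pi)\,\big\|[G_k,[G_k,\tilde\rho_0]]\big\|_{\rm HS}^2.
$$

The operator $G_k$ raises $\mathsf N_{\rm tot}$ by at most one, and it has norm $O(d)$ on $\{\mathsf N_{\rm tot}\le Ad\}$. So the right side is at most $\operatorname{poly}(d)\operatorname{rank}(\Pi)\operatorname{tr}\tilde\rho_0^2$. Since $|u|^4\le d\sum_ku_k^4$, this proves (ii). ∎

### A.5 Proof of Proposition 7

Push $\sigma$ forward by finite-range maps $B\to B$ that converge uniformly to the identity. This does not increase $\|\sigma\|$, and the other terms converge. By homogeneity we may therefore assume that $\sigma=h\lambda$, where $\lambda$ is a finitely supported probability measure and $h=\pm1$. Let $(X,X')$ have law (5).

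**Step 1. Decorrelation.** Let $\mathbf f,\mathbf g$ be real vector-valued functions of Euclidean norm at most one. We claim that

$$
|\mathbb E\,\mathbf f(X)\cdot\mathbf g(X')|\le\eta_d+\Big(\iint\widehat\Lambda(x-y)\,\mathbf f(x)\cdot\mathbf f(y)\,d\lambda(x)\,d\lambda(y)\Big)^{1/2}. \tag{A.4}
$$

Put $Y_l=\sum_y\mathbf g_l(y)M_y$. The expectation in (A.4) equals

$$
\sum_x\lambda_x\operatorname{tr}\Big(\rho_x\sum_l\mathbf f_l(x)Y_l\Big).
$$

The inner sum is $\sum_y(\mathbf f(x)\cdot\mathbf g(y))M_y$, which has norm at most one. Replacing $\rho_x$ by $\Pi\tilde\rho_x\Pi$ thus costs at most $\eta_d$. What remains is $\sum_l\operatorname{tr}(F_l\,\Pi Y_l\Pi)$, where $F_l=\sum_x\lambda_x\mathbf f_l(x)\tilde\rho_x$.

Now

$$
\sum_y\mathbf g_l(y)^2M_y-Y_l^2=\sum_y(Y_l-\mathbf g_l(y))M_y(Y_l-\mathbf g_l(y))\ge0.
$$

Hence $\sum_lY_l^2\le I$ and $\sum_l\|\Pi Y_l\Pi\|_{\rm HS}^2\le\operatorname{rank}\Pi$. Cauchy–Schwarz and Lemma 6(ii) give (A.4).

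**Step 2. Transport.** Write $h,h',f,f'$ for the values at $X$ and $X'$, and put $\xi=\eta_d+\mathcal N(\sigma)$. Apply (A.4) with $\mathbf f(x)=h(x)$ and with $\mathbf f(x)=h(x)x$. The two resulting double integrals are nonnegative and sum to $\mathcal N(\sigma)^2$. Therefore

$$
|\mathbb E\,hf'|\le\xi,\qquad\big|\mathbb E\,hh'|X'|^2\big|\le\xi,\qquad|\mathbb E\,hh'\,X\cdot X'|\le\xi.
$$

With Lemma 5, this gives

$$
\mathbb E(1-hh')\le1,\qquad\mathbb E\,|X-X'|^2(1-hh')\le V+4\xi.
$$

By exchangeability, the identity $|h-h'|=1-hh'$, and Cauchy–Schwarz,

$$
\begin{aligned}
2\int f\,d\sigma&=\mathbb E(f-f')(h-h')+2\,\mathbb E\,hf'\\
&\le\mathbb E\,|X-X'|(1-hh')+2\xi\\
&\le\sqrt{V+4\xi}+2\xi\ \le\ \sqrt V+2(1+V^{-1/2})\,\xi. \qquad∎
\end{aligned}
$$

### A.6 Proof of Lemma 8

All integrals are over $(-\frac12,\frac12)$. Note that $\int\log(\frac14-c^2)\,dc=-2$. Jensen's inequality for $dc$ gives

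$$
\frac V2\ge\exp\int\log\frac1{\pi\sqrt{1/4-c^2}\,(1+J)}\,dc=\frac e\pi\,e^{-2\chi}.
$$

This is the lower bound.

For the upper bound, take $\theta_j^2=\frac14+j^2/N$ and $\theta_jb_j^2=t/\sqrt N$. Then $J=tJ_N$, where

$$
J_N(c)=\frac1{\sqrt N}\sum_{j=1}^N\frac1{j^2/N+1/4-c^2}.
$$

As $t\to\infty$,

$$
Ve^{2\chi}\to2\int J_N^{-1}\,d\alpha\cdot\exp\int\log J_N\,dc.
$$

The function $J_N$ is a lower Riemann sum for

$$
J_\infty(c)=\int_0^\infty\frac{dy}{y^2+1/4-c^2}=\frac\pi{2\sqrt{1/4-c^2}},
$$

and it converges to $J_\infty$ pointwise. For $N\ge4$ it is also at least $\int_{1/2}^2(y^2+1/4)^{-1}dy$. By dominated convergence, the limit as $N\to\infty$ is

$$
2\cdot\frac2{\pi^2}\cdot\frac{\pi e}2=\frac{2e}\pi. \qquad∎
$$

### A.7 Proof of Theorem 9

Fix the parameters of Section 3. Let $\sigma=\mu-\nu$ with $D(\mu,\nu)\le a_d$, let $f$ be $1$-Lipschitz on $\mathbb R^d$, and let $0<\ell\le1$.

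**Step 1. Localization.** For $z\in\mathbb R^d$, let $\sigma_z$ be the image of $\phi_\ell(x-z)\,\sigma(dx)$ under $x\mapsto(x-z)/\ell$. This measure is supported in $B$ and vanishes for $|z|>1+\ell$. Also $\int\|\sigma_z\|\,dz=\|\sigma\|\le2$. With $f_z(y)=(f(z+\ell y)-f(z))/\ell$, we have

$$
\int f\,d\sigma=\int f*\phi_\ell\,d\sigma+\ell\int\Big(\int f_z\,d\sigma_z\Big)dz.
$$

**Step 2. The local energies.** By (A.2),

$$
\int\mathcal N(\sigma_z)^2\,dz=\ell^{-d}\iint(\widehat\Lambda\,\widehat\kappa_0)\Big(\frac{x-y}\ell\Big)\,d\sigma(x)\,d\sigma(y).
$$

By Lemma 6(ii) and (A.2), the function $\kappa=\Lambda*\kappa_0$ satisfies the hypotheses of Lemma 3 with $M\le\operatorname{poly}(d)\,e^{d(\chi+2\delta)}/|B|$. Cauchy–Schwarz on $(1+\ell)B$ then gives

$$
\int\mathcal N(\sigma_z)\,dz\le\operatorname{poly}(d)\big((1+\ell)e^{\chi+2\delta}\big)^{d/2}(a_d/\ell)^\gamma.
$$

**Step 3. Conclusion.** In Step 1, bound the first term by Lemma 4(ii) and the second by Proposition 7. Taking suprema over $f,\mu,\nu$ gives

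$$
\frac{\omega_d(a_d)}\ell\le\sqrt V+A\eta_d+\operatorname{poly}(d)\big((1+\ell)e^{\chi+2\delta}\big)^{d/2}(a_d/\ell)^\gamma.
$$

Choose $\ell=a_de^{\chi+3\delta}$, which tends to zero. Since $\gamma>d/2$, the last term is at most $\operatorname{poly}(d)((1+\ell)e^{-\delta})^{d/2}$, and so it tends to zero. Thus

$$
\limsup_{d\to\infty}\frac{\omega_d(a_d)}{a_d}\le\sqrt V\,e^{\chi+3\delta}.
$$

Let $\delta\downarrow0$ and apply Lemma 8.

For the assertion about $C_d^0$, choose $a_d<1/d$ with $\omega_d(a_d)/a_d\ge\min\{C_d^0,3\}-1/d$. ∎

### A.8 Proof of Theorem 10

The pair $\delta_{e_1},\delta_{-e_1}$ has $W_1=2$. By (3), it has $D\le A^{1/\beta}=1+o(1)$. Hence $\liminf C_d\ge2$.

For the upper bound, it suffices to show that $\limsup\omega_d(a_d)/a_d\le2$ along any subsequence on which $a_d\to a\in[0,\infty]$. The case $a=0$ is Theorem 9. The case $a\ge1$ follows from $W_1\le2$.

Suppose $0<a<1$. Fix $a'\in(a,1)$, and put $\ell=a'/\sqrt{1-a'^2}$ and $c=(1+\ell^2)^{-1}$. For $X$ in $B$ and an independent $Y\sim\phi$,

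$$
\mathbb E|X-c(X+\ell Y)|^2\le(1-c)^2+c^2\ell^2=a'^2.
$$

Let $D(\mu,\nu)\le a_d$. By Lemma 4(iii), the laws of $c(X+\ell Y)$ for $X\sim\mu$ and for $X\sim\nu$ are $o(1)$ apart in total variation. They are supported in a fixed ball, so they are also $o(1)$ apart in $W_1$. Hence $\omega_d(a_d)\le2a'+o(1)$. Let $a'\downarrow a$. ∎

### A.9 Proof of Theorem 11

We use two standard facts. First, let $p\ge2$, and let $Z_i$ be independent centered random elements of an $L^p$ space with $\|Z_i\|_p\le z_i$. The Marcinkiewicz–Zygmund inequality, followed by Minkowski's inequality in $L^{p/2}$, gives

$$
\mathbb E\Big\|\sum_iZ_i\Big\|_p\le A\Big(\sum_iz_i^2\Big)^{1/2}. \tag{A.5}
$$

Second, comparing volumes shows that every $r$-separated set $E\subset B$ satisfies

$$
\#E\le\max\{1,(4/r)^d\}. \tag{A.6}
$$

**Part (i).** We split matched pairs at random, a device from discrepancy theory (see Phillips, 2013).

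Take a periodic packing of density at least $\Delta_d/2$ by balls of diameter $\varepsilon$. Averaging over translations gives an $\varepsilon$-separated set of

$$
n\ge\tfrac12\Delta_d(2/\varepsilon)^d
$$

points in $B$. Suppose $n\ge4$. Remove a closest remaining pair $\lfloor n/4\rfloor$ times. More than $n/2$ points are present before each removal, so by (A.6) each removed pair has length at most $8n^{-1/d}$.

Independently for each pair, assign one point at random to $\mu$ and the other to $\nu$. Give the points equal weights. Then $W_1(\mu,\nu)\ge\varepsilon$ in every realization. By (3) and (A.5), some realization has

$$
\overline{\mathrm T}(\mu,\nu)\le An^{-1/2-H/d}=An^{-\beta/d}.
$$

For this realization,

$$
D(\mu,\nu)\le A^{1/\beta}\,2^{1/d}\,\frac\varepsilon{2\Delta_d^{1/d}}.
$$

Choose $\varepsilon$ so that the right side equals $a$. Then $n\ge a^{-d}\ge4$, as required, and $\varepsilon=(2-o(1))\Delta_d^{1/d}a$.

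**Part (ii).** Fix a large $d$ and put $\varrho=|B|/(2\pi)^d$.

*Step 1. A window.* Choose a probability density $\psi\in C_c^\infty(B)$ with $\|\psi\|_2^2\le2/|B|$. Then $\|\widehat{\psi_t}\|_2^2\le2/(\varrho t^d)$. The density $g=\psi_{p/2}*\psi_{1-p/2}$ is supported in $B$. Since $|\widehat\psi|\le1$ and $2p/(2-p)\ge2$, Hölder's inequality gives

$$
\|\widehat g\|_p^p\le\|\widehat{\psi_{p/2}}\|_2^{\,p}\,\|\widehat{\psi_{1-p/2}}\|_2^{\,2-p}\le2\varrho^{-1}c_p^{-d}.
$$

*Step 2. A lattice.* Let $\varphi\ge0$ be integrable. Siegel's theorem (1945) states that the mean of $\sum_{w\in\Gamma\setminus\{0\}}\varphi(w)$, over lattices $\Gamma$ of covolume $1/\varrho$, is $\varrho\int\varphi$. Take $\varphi(w)=\min\{1,(R/|w|)^{ps}\}$, with $R$ chosen so that

$$
\varrho\int\varphi=\varrho|B|R^d\Big(1+\frac d{pH}\Big)=\frac12.
$$

For large $d$ we have $R\ge1$. Some lattice $\Gamma$ has sum at most $1/2$. It has no nonzero vector in $RB$, and therefore $\sum_{w\ne0}|w|^{-ps}\le R^{-ps}\le R^{-d}$. With Step 1, this gives

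$$
v_d^{-1}\,\|\widehat g\|_p^p\sum_{w\in\Gamma\setminus\{0\}}|w|^{-ps}\le A\,c_p^{-d}. \tag{A.7}
$$

*Step 3. The measures.* The dual lattice $\Gamma^*=\{x:x\cdot\Gamma\subset2\pi\mathbb Z\}$ has covolume $|B|$. Let $f=\operatorname{dist}(\cdot,\Gamma^*)$. The set $\{f\le t\}$ occupies at most a fraction $t^d$ of the torus $\mathbb R^d/\Gamma^*$. Hence $f$ has mean at least $d/(d+1)$.

Choose a Fejér kernel $F(x)=\sum_{w\in\Gamma}F_we^{iw\cdot x}$ on this torus such that $fF$ has mean at most $1/d$. The sum is finite, $F\ge0$, $F_0=1$, and $|F_w|\le1$. Define

$$
\nu=g(x)\,dx,\qquad\mu_\varepsilon=Z_\varepsilon^{-1}g(x)F(x/\varepsilon)\,dx,
$$

where $Z_\varepsilon$ normalizes the mass. We let $\varepsilon\downarrow0$ with $d$ fixed, and write $O(\varepsilon^\infty)$ for a term smaller than every power of $\varepsilon$. Since $\widehat g$ is a Schwartz function, $Z_\varepsilon=1+O(\varepsilon^\infty)$. Testing against the $1$-Lipschitz function $\varepsilon f(x/\varepsilon)$ and averaging over periods gives

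$$
\liminf_{\varepsilon\downarrow0}\frac{W_1(\mu_\varepsilon,\nu)}\varepsilon\ge1-\frac2d.
$$

*Step 4. The Fourier distance.* We have

$$
\widehat\mu_\varepsilon(u)-\widehat\nu(u)=(Z_\varepsilon^{-1}-1)\,\widehat g(u)+Z_\varepsilon^{-1}\sum_{w\ne0}F_w\,\widehat g(u+w/\varepsilon).
$$

Consider the balls of radius $\varepsilon^{-1/2}$ around the finitely many points $-w/\varepsilon$ in this sum. Their complement contributes $O(\varepsilon^\infty)$ to $\mathrm T_{s,p}^p$. For $|u|\ge1$ this follows from Schwartz decay. For $|u|\le1$, the difference vanishes at zero and has gradient $O(\varepsilon^\infty)$, which suffices because $H<1$.

On the ball around $-w/\varepsilon$, all other terms are $O(\varepsilon^\infty)$ and $|u|=(1+o(1))|w|/\varepsilon$. Thus (A.7) gives

$$
\limsup_{\varepsilon\downarrow0}\varepsilon^{-ps}\,\overline{\mathrm T}(\mu_\varepsilon,\nu)^p\le Ac_p^{-d}.
$$

Since $\beta=s$, we obtain

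$$
C_d^0\ge(1-2/d)\,(Ac_p^{-d})^{-1/(d+pH)},
$$

and the right side tends to $c_p$. ∎

### A.10 Proof of Theorem 13

By passing to subsequences, it suffices to prove the formula at points $a_d\to a\in[0,1]$.

**Step 1. Upper bound.** Let $D(\mu,m_d)\le a_d$, and let $Y\sim\phi$ be independent of $X$. Two rotation-invariant laws can be coupled along a common direction. Their $W_1$ distance is therefore at most that of their radial parts.

*Case $a=0$.* Fix $\delta>0$ and put $\ell=(1+\delta)a_d$. We have $W_1(\mu,\mu*\phi_\ell)\le\ell$, and Lemma 4(ii) gives $W_1(\mu*\phi_\ell,m_d*\phi_\ell)=o(\ell)$. For $X\sim m_d$,

$$
W_1(m_d*\phi_\ell,m_d)\le\mathbb E\big||X+\ell Y|-|X|\big|\le\mathbb E\frac{2\ell|X\cdot Y|+\ell^2}{|X|}\le\frac{2\ell}{\sqrt d}+2\ell^2.
$$

Hence $W_1(\mu,m_d)\le(1+\delta+o(1))a_d$. Let $\delta\downarrow0$.

*Case $0<a<1$.* Fix $a'\in(a,1)$, and put $c=\sqrt{1-a'^2}$ and $\ell=a'/c$. For $X\sim\mu$,

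$$
\mathbb E|X-c(X+\ell Y)|^2\le(1-c)^2+a'^2=\Omega(a')^2.
$$

By Lemma 4(iii), replacing $X\sim\mu$ by $X\sim m_d$ changes the law of $c(X+\ell Y)$ by $o(1)$ in $W_1$. For $X\sim m_d$ this law is rotation-invariant. In probability, $|X|\to1$, $|Y|\to1$ and $X\cdot Y\to0$, so its radius tends to one. It is therefore within $o(1)$ of $m_d$. Hence $W_1(\mu,m_d)\le\Omega(a')+o(1)$. Let $a'\downarrow a$.

*Case $a=1$.* The independent coupling gives $W_1(\mu,m_d)\le\sqrt2=\Omega(1)$.

**Step 2. The example.** We use stratified sampling (see Brandolini et al., 2019). Given $n\ge1$, take a maximal $4n^{-1/d}$-separated set in $B$. By (A.6), its Voronoi cells $E_i$ form a partition of $B$ into at most $n$ sets, each of diameter at most $8n^{-1/d}$.

Draw $n_i=\lceil n\,m_d(E_i)\rceil$ independent uniform points in $E_i$, and give each the weight $m_d(E_i)/n_i\le1/n$. The resulting random measure $\mu$ has at most $2n$ atoms and has mean $m_d$. By (3), (A.5) and Markov's inequality, some realization satisfies both

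$$
\overline{\mathrm T}(\mu,m_d)\le An^{-\beta/d},\qquad\int(1-|x|)\,d\mu\le3/d.
$$

Choose $n=\lceil(A^{1/\beta}/a_d)^d\rceil$. Then $D(\mu,m_d)\le a_d$ and $(2n)^{1/d}=(1+o(1))/a_d$.

**Step 3. Lower bound.** We finish with the covering argument familiar from rate–distortion theory (Shannon, 1959).

If $a=0$, fix $\delta\in(0,1)$. The points within $(1-\delta)a_d$ of an atom have $m_d$-measure at most $2n((1-\delta)a_d)^d$, which tends to zero. Thus $W_1(\mu,m_d)\ge(1-\delta-o(1))a_d$. Let $\delta\downarrow0$.

If $a>0$, fix $a'\in(0,a)$. A spherical cap of angular radius $\arcsin a'$ has normalized measure at most $a'^{\,d-1}$, and $2n\,a'^{\,d-1}\to0$. Consider any coupling of $m_d$ and $\mu$. With probability $1-o(1)$, both points have norm $1-o(1)$ and the angle between them is at least $\arcsin a'$. Hence

$$
W_1(\mu,m_d)\ge2\sin\big(\tfrac12\arcsin a'\big)-o(1)=\Omega(a')-o(1).
$$

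Let $a'\uparrow a$. ∎
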